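# The Best Dimension-Free Rate of Deterministic First-Order Methods for Possibly Unbounded Geometric Programs Is $k^{-3}$, up to Logarithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sakabe showed that Nesterov's accelerated gradient method, applied to a possibly unbounded smooth convex function $f$, approximates the minimum-norm point $p^\star$ of $\operatorname{dom}f^\ast$ with squared error $\mathcal O(k^{-2})$. We determine how far this can be improved for the main application, geometric programming, when the objective is accessible only through values and gradients. Suppose that the exponent vectors have norm at most one and that a bound $D\ge3$ on the initial dual divergence is given. For $k\ge D$, we prove that the optimal dimension-free squared error of deterministic methods after $k$ queries is $D^2/k^3$, up to logarithmic factors. Detecting unboundedness with margin $\gamma$ takes $\tilde\Theta(\min\{(D/\gamma)^{2/3},\gamma^{-2}\})$ queries. Given a bound on the distance to an approximate minimizer, the optimal exponent for the shifted primal problem is also three. The lower bounds come from explicit programs. They are attained by an accelerated quasi-Newton method whose Hessian models form an energy-minimizing map from a tree into the positive definite cone. All bounds count queries, not arithmetic operations.

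**MSC-class** 90C25, 90C53, 90C60

## 1 Introduction

Unconstrained geometric programming is the minimization of a function
$$f(x)=\log\sum_{\ell=1}^Nc_\ell\,\mathrm e^{\langle\omega_\ell,x\rangle}\qquad(x\in\mathbb R^n,\ c_\ell>0).\tag{1}$$
After rescaling $x$, we may assume $\|\omega_\ell\|\le1$. Let $\mathcal G(\mathbb R^n)$ be the class of these functions, with $N$ arbitrary. The domain of the conjugate $f^\ast$ is the Newton polytope $\operatorname{Conv}\{\omega_\ell\}$, and $f$ is lower-unbounded exactly when its minimum-norm point $p^\star$ is nonzero. We write
$$g(x):=f(x)-\langle p^\star,x\rangle,\qquad D_f(x_0,p^\star):=g(x_0)-\inf g<\infty .$$

Sakabe [13] proved that Nesterov's accelerated gradient (NAG) method solves a dual and a primal problem at once. If $D_f(x_0,p^\star)\le D$, then $k$ steps give $p\in\operatorname{dom}f^\ast$ with $\|p-p^\star\|^2=\mathcal O(D/k^2)$. They also give $x$ with $g(x)-g(w)\le\mathcal O(\|w-x_0\|^2/k^2)$ for every $w$. That paper raises the possibility of a faster dual rate, possibly $k^{-4}$. Its analysis uses only smoothness and convexity, which leads to the following question:

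> ($\star$) On geometric programs, how far can these rates be improved with the same oracle?

We consider deterministic methods that know $n$ and the stated parameters, and that obtain $(f(x),\nabla f(x))$ at points of their choice. The coefficients and exponent vectors are hidden. Computation between queries is exact and is not counted. This model is natural when (1) is a partition function with too many terms to list [14].

The answer to ($\star$) is one power of $k$, up to logarithms. Our first result shows that no more is possible.

**Theorem 1.1 (lower bounds).** *Let $k\ge1$, $n\ge3k+2$, and $x_0=0$. Consider any deterministic method making at most $k$ queries.*

*(a) For every $D\ge3$, there are $f,\tilde f\in\mathcal G(\mathbb R^n)$, both with initial dual divergence at most $D$, on which the method receives identical answers. The function $\tilde f$ is bounded from below, whereas $f$ satisfies*
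$$\|p^\star\|^2\ge\min\Big\{\frac{D^2}{256k^3},\frac1{16k}\Big\}.$$

*(b) For every $R>0$, there is $f\in\mathcal G(\mathbb R^n)$ with a minimizer of norm at most $R$ on which the output $\hat x$ satisfies*
$$f(\hat x)-\min f\ge\min\Big\{\frac{R^2}{16(k+1)^3},\frac13\Big\}.$$

Our main result is that gradients alone suffice to attain the cubic rate, with no dependence on $n$ or $N$.

**Theorem 1.2 (upper bounds).** *Let $f\in\mathcal G(\mathbb R^n)$, $x_0\in\mathbb R^n$, and $0<\varepsilon\le1$.*

*(a) Given $D\ge\max\{1,D_f(x_0,p^\star)\}$, a deterministic method finds $p\in\operatorname{dom}f^\ast$ with $\|p-p^\star\|^2\le\|p\|^2-\|p^\star\|^2\le\varepsilon$ using*
$$\mathcal O\big((D^2/\varepsilon)^{1/3}\log^4(2D/\varepsilon)\big)$$
*gradient queries.*

*(b) Given $R\ge1$ such that $g(w)\le\inf g+\varepsilon$ for some $w$ with $\|w-x_0\|\le R$, a deterministic method finds $x$ with $g(x)\le\inf g+8\varepsilon$ using*
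$$\mathcal O\big((R^2/\varepsilon)^{1/3}\log^5(2R/\varepsilon)\big)$$
*gradient queries. It does not need to know $p^\star$.*

For bounded $f$ we have $g=f$, so (b) improves on Nesterov's rate for ordinary log-sum-exp minimization as well. For the dual problem, we obtain the complexity in both parameters.

**Corollary 1.3.** *Let $D\ge3$, $0<\gamma\le1/2$, and $Q:=\min\{(D/\gamma)^{2/3},\gamma^{-2}\}$. For $f\in\mathcal G(\mathbb R^n)$ with $D_f(x_0,p^\star)\le D$, consider either of the following tasks:*

- *estimate $p^\star$ within distance $\gamma$;*
- *distinguish $p^\star=0$ from $\|p^\star\|\ge\gamma$.*

*Its deterministic query complexity, in the worst case over $n$, lies between $Q/64$ and $\mathcal O(Q\log^4(1/\gamma))$.*

The NAG detection bound $\sqrt D/\gamma$ is the geometric mean of the two terms in $Q$, with weights $3/4$ and $1/4$. It therefore has the order of $Q$ only when $D\asymp\gamma^{-2}$.

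**Table 1.** Numbers of queries, for $\varepsilon,\gamma$ below a small absolute constant. The first column assumes $3\le D\le1/\varepsilon$, the second $3\le D\le\gamma^{-2}$, and the third $R\ge1$.

| | Squared dual error $\varepsilon$ | Detection with margin $\gamma$ | Primal error $8\varepsilon$ |
|---|---|---|---|
| NAG method [13] | $\mathcal O((D/\varepsilon)^{1/2})$ | $\mathcal O(\sqrt D/\gamma)$ | $\mathcal O((R^2/\varepsilon)^{1/2})$ |
| Theorem 1.2 | $\tilde{\mathcal O}((D^2/\varepsilon)^{1/3})$ | $\tilde{\mathcal O}((D/\gamma)^{2/3})$ | $\tilde{\mathcal O}((R^2/\varepsilon)^{1/3})$ |
| Theorem 1.1 | $\Omega((D^2/\varepsilon)^{1/3})$ | $\Omega((D/\gamma)^{2/3})$ | $\Omega((R^2/\varepsilon)^{1/3})$ |

### 1.1 Background and Related Work

**Matrix games.** The closest results concern the margin of a matrix $A$ with rows $\omega_\ell$, accessed through products $Ax$ and $A^\top y$. Karmarkar, O'Carroll, and Sidford solved this game to accuracy $\gamma$ with $\tilde{\mathcal O}(\gamma^{-7/9})$ products [6], and later with $\tilde{\mathcal O}(\gamma^{-2/3})$ products [7]. Kornowski and Shamir [9] proved the matching deterministic lower bound for finding a separator. Thus the exponent $2/3$ is known for that oracle, with logarithms of $n$ and $N$ suppressed.

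Two such products simulate one gradient of (1). However, the product oracle also reveals every $\langle\omega_\ell,x\rangle$ separately, and the algorithms of [6, 7] use it to build explicit approximations of $A$. Our oracle does not supply these numbers. Theorem 1.2 shows that they are unnecessary, and Theorem 1.1 identifies the polynomial dependence on $D$ in our model.

**Methods using curvature.** The local stability of the Hessian of (1) is well known [1, 4]. Carmon et al. [4] used it to obtain $\tilde{\mathcal O}(R^{2/3})$ iterations, each solving linear systems with the Hessian. It is suggested in [6] that this approach, combined with a bound on the trace of the Hessian, might give the exponent $8/9$ for matrix games. Jiang and Mokhtari [5] learned Hessians from gradients inside the accelerated proximal framework of Monteiro and Svaiter [10]. Their rate $\mathcal O(\sqrt{n\log k}/k^{5/2})$ improves on NAG once $k$ exceeds roughly the dimension.

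**Sources of our techniques.** We take three ideas from [6, 7]: regularizing toward earlier iterates at several time scales, choosing step sizes by bisection, and charging failed iterations to the improvement of a model. The shift by $p^\star$ in our energy estimate comes from [13]. The main new ingredient is a way to maintain Hessian models across all time scales using only gradient differences (Section 4.2). It rests on the convexity of energy for maps into nonpositively curved spaces, due to Korevaar and Schoen [8]. Our lower bounds apply the resisting oracle of [11] to exponential versions of the chain quadratic in [12].

### 1.2 Organization of This Paper

Section 2 collects the required properties of (1) and of positive definite matrices. Section 3 proves the lower bounds. Section 4 constructs the method and proves Theorem 1.2 and Corollary 1.3. Section 5 lists the remaining questions.

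## 2 Preliminaries

For $M\succ0$, let $\|v\|_M^2:=\langle v,Mv\rangle$. The Frobenius norm is $\|\cdot\|_F$. Two positive semidefinite matrices, or two nonnegative numbers, are *within a factor $c$* if each is at most $c$ times the other.

### 2.1 Geometric Programs and Duality

Fix $f\in\mathcal G(\mathbb R^n)$ and let $\pi_x(\ell):=c_\ell\mathrm e^{\langle\omega_\ell,x\rangle-f(x)}$. Then $\nabla f(x)$ and $H(x):=\nabla^2f(x)$ are the mean and covariance of $\omega_\ell$ under $\pi_x$. In particular, $\|\nabla f(x)\|\le1$ and $\operatorname{tr}H(x)\le1$. The common Bregman divergence of $f$ and $g$ is
$$\Delta(x,y):=f(x)-f(y)-\langle\nabla f(y),x-y\rangle=\mathrm{KL}(\pi_y\,\|\,\pi_x).$$

Every $p\in\operatorname{dom}f^\ast$ satisfies $\langle p-p^\star,p^\star\rangle\ge0$, and hence $\|p-p^\star\|^2\le\|p\|^2-\|p^\star\|^2$. It follows that
$$\langle\nabla g(x),p^\star\rangle\ge0,\qquad\|\nabla g(x)\|\le1,\qquad g(x-sp^\star)\le g(x)\quad(s\ge0).\tag{2}$$
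We use the following result to initialize our method.

**Proposition 2.1** ([13, Theorem 5.5 and Remark 5.1]). *With $k$ gradient queries, the NAG method gives a vector $q^{(k)}$ with $\|q^{(k)}-p^\star\|^2\le128D_f(x_0,p^\star)/(3k+1)^2$.*

### 2.2 Geometry of Positive Definite Matrices

Equip the positive definite cone with the Riemannian norm $\|P^{-1/2}\dot PP^{-1/2}\|_F$. It is a complete, simply connected manifold of nonpositive curvature, with distance
$$\delta(P,Q)=\|\log(P^{-1/2}QP^{-1/2})\|_F .$$
In particular, $P$ and $Q$ are within a factor $\mathrm e^{\delta(P,Q)}$. The geodesic midpoint is the geometric mean $P\#Q$, which satisfies
$$P\#Q\preceq\tfrac12(P+Q),\qquad(P\#Q)^{-1}\preceq\tfrac12(P^{-1}+Q^{-1}).\tag{3}$$
See [2, Chapters 4 and 6]. Nonpositive curvature gives the following inequality.

**Proposition 2.2** ([8]; [15, Corollary 2.5]). *For positive definite $P,P',Q,Q'$,*
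$$\delta(P\#P',Q\#Q')^2\le\tfrac12\delta(P,Q)^2+\tfrac12\delta(P',Q')^2-\tfrac14\big(\delta(P,P')-\delta(Q,Q')\big)^2 .$$

Part (b) of the next lemma is the main structural property that we exploit. It says that the Bregman divergence controls the change of the Hessian, summed over all directions.

**Lemma 2.3.** *For all $x,y\in\mathbb R^n$ and $\lambda>0$:*

*(a) $H(x)$ and $H(y)$ are within a factor $\mathrm e^{2\|x-y\|}$.*

*(b) $\delta(H(x)+\lambda I,H(y)+\lambda I)^2\le16\Delta(x,y)/\lambda$, and $\delta(H(x)+\lambda I,\lambda I)^2\le4/\lambda$.*

*Proof.* We have $\pi_x(\ell)\le\mathrm e^{2\|x-y\|}\pi_y(\ell)$ and
$$\langle v,H(x)v\rangle=\min_{a\in\mathbb R}\sum_\ell\pi_x(\ell)(\langle\omega_\ell,v\rangle-a)^2 .$$
This gives (a).

For (b), let $S(x)$ be the matrix with rows $\sqrt{\pi_x(\ell)\pi_x(\ell')/2}\,(\omega_\ell-\omega_{\ell'})^\top$, indexed by ordered pairs $(\ell,\ell')$. Then $H(x)=S(x)^\top S(x)$ and $\|S(x)\|_F\le1$. Apply the inequality $\sum_i(\sqrt{a_i}-\sqrt{b_i})^2\le\mathrm{KL}(a\|b)$ to the product distributions. Since $\|\omega_\ell-\omega_{\ell'}\|^2/2\le2$, we obtain
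$$\|S(x)-S(y)\|_F^2\le2\,\mathrm{KL}(\pi_y\otimes\pi_y\,\|\,\pi_x\otimes\pi_x)=4\Delta(x,y).\tag{4}$$
Along any path $A=S^\top S+\lambda I$, the operator norms of $SA^{-1/2}$ and $A^{-1/2}$ are at most $1$ and $\lambda^{-1/2}$, respectively. Hence $\|A^{-1/2}\dot AA^{-1/2}\|_F\le2\|\dot S\|_F/\sqrt\lambda$. Integrating along the segments from $S(x)$ to $S(y)$ and from $S(x)$ to $0$ proves (b). ∎

## 3 Lower Bounds for Geometric Programming

We first check that the NAG method itself does not attain the cubic rate.

**Example 3.1.** Consider the method of [13, Section 5.1] with $L=1$, $A_j=j(j+1)$, and $x_0=0$. Its query $y^{(j)}$ lies in the convex hull of $z^{(0)},\dots,z^{(j)}$, where $z^{(j+1)}=z^{(j)}-\frac14(A_{j+1}-A_j)\nabla f(y^{(j)})$. Fix $k\ge1$, put $\alpha:=A_k^{-1/2}$, and let
$$f(x_1,x_2):=\log(1+\mathrm e^{\alpha x_1})+\log\cosh\big(\sqrt{1-\alpha^2}\,x_2\big).$$
Then $f\in\mathcal G(\mathbb R^2)$, $p^\star=0$, and $D_f(0,p^\star)=\log2$. Since $0\le\partial_1f\le\alpha$, the queries $y^{(0)},\dots,y^{(k)}$ satisfy $\alpha x_1\ge-1/4$. Thus $\partial_1f\ge\alpha/3$ at each of them. Every convex combination of these gradients, including both estimators of [13], has squared error at least $1/(9k(k+1))$.

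### 3.1 Chains of Exponentials

Let $e_1,\dots,e_N$ be orthonormal, put $e_0=e_{N+1}=0$, and let $0<\theta\le1$. Consider the function (1) with indices $0\le\ell\le N$ and
$$\omega_\ell:=\frac{e_\ell-\theta e_{\ell+1}}{\sqrt2},\qquad c_\ell:=\theta^\ell\quad(\ell\ge1).\tag{5}$$
The coefficient $c_0\ge0$ is free, and its term is omitted if $c_0=0$. For $1\le j\le N$, put $C_j:=\sum_{\ell\ge j}c_\ell$. Telescoping gives
$$\sum_{\ell\ge j}c_\ell\omega_\ell=c_je_j/\sqrt2 .\tag{6}$$
If $x\perp e_j,\dots,e_N$, the terms $\ell\ge j$ therefore contribute $C_j$ to $\mathrm e^{f(x)}$ and $c_je_j/\sqrt2$ to its gradient. The answer at such an $x$ is determined by $e_1,\dots,e_j$.

We may assume that the method makes exactly $k$ queries. Let $k<N\le2k+1$ and choose the vectors adaptively. At the $j$th query, choose a unit vector $e_j$ orthogonal to $e_1,\dots,e_{j-1}$ and to the first $j$ queries, and give the answer just described. At the end, choose $e_{k+1},\dots,e_N$ orthogonal also to all queries and to the output, if it is a vector. This is possible because $n\ge3k+2$. All answers agree with the resulting function.

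### 3.2 Proof of Theorem 1.1

**(a)** Replacing $D$ by $\min\{D,4k\}$, we may assume $3\le D\le4k$. Take (5) with $c_0=0$, $N=2k$, and $\theta=\mathrm e^{-D/(4k)}$.

We first compute $p^\star$. Put $\sigma_j:=1+\theta+\dots+\theta^{j-1}$ and $v:=\sum_{i=1}^N\sigma_{N+1-i}e_i$. Then $\sqrt2\langle\omega_\ell,v\rangle=1$ for $1\le\ell\le N$. By (6),
$$v=\sqrt2\sum_{\ell=1}^Na_\ell\omega_\ell,\qquad a_\ell:=\sum_{i=1}^\ell\theta^{\ell-i}\sigma_{N+1-i}\in(0,\sigma_N^2].$$
Taking the inner product with $v$ shows that $\sum_\ell a_\ell=\|v\|^2$. Hence $\pi(\ell):=a_\ell/\|v\|^2$ is a distribution with mean $v/(\sqrt2\|v\|^2)$. This mean is the minimum-norm point of a hyperplane containing the Newton polytope, so it equals $p^\star$. Using $\sigma_j\le1/(1-\theta)$ and $1-\theta\ge D/(8k)$, we obtain
$$\|p^\star\|^2=\frac1{2\|v\|^2}\ge\frac{(1-\theta)^2}{4k}\ge\frac{D^2}{256k^3}.$$

We next bound the divergence. Since $\sigma_j\ge j\sigma_N/N$, we have $\|v\|^2\ge N\sigma_N^2/3$, and so $\pi(\ell)\le3/N$. Also, $\pi_0(\ell)\ge\theta^N/N$. Jensen's inequality gives $f(x)-f(0)\ge\langle p^\star,x\rangle-\mathrm{KL}(\pi\|\pi_0)$ for all $x$. Therefore,
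$$D_f(0,p^\star)\le\mathrm{KL}(\pi\|\pi_0)\le\log3+D/2\le D .$$

Finally, define $\tilde f$ by replacing the terms $\ell\ge k$ with
$$c_+\mathrm e^{\langle e_k,x\rangle}+c_-\mathrm e^{-\langle e_k,x\rangle},\qquad c_\pm:=\tfrac12\big(C_k\pm c_k/\sqrt2\big)>0 .$$
Every query is orthogonal to $e_k,\dots,e_N$. By (6), $f$ and $\tilde f$ give the same answers. Moreover, $\mathrm e^{\tilde f}\ge2\sqrt{c_+c_-}\ge C_k/\sqrt2\ge k\theta^N/\sqrt2$ everywhere, while $\mathrm e^{\tilde f(0)}\le2k$. Thus $\tilde f(0)-\inf\tilde f\le\log(2\sqrt2)+D/2\le D$.

**(b)** Take $\theta=1$, $N=2k+1$, and $c_0=\mathrm e^{(2k+2)s}$, where $s>0$ and $s^2=\min\{1,3R^2/(16(k+1)^3)\}$. At
$$x^\star:=\sqrt2\,s\sum_{i=1}^N(N+1-i)e_i,$$
all $2k+2$ terms equal $\mathrm e^s$. Since $\sum_\ell\omega_\ell=0$, this point is a minimizer. It satisfies $\|x^\star\|^2\le2s^2(2k+2)^3/3\le R^2$.

The output $\hat x$ is orthogonal to $e_{k+1},\dots,e_N$. At $\hat x$, the last $k+1$ terms equal $1$, and the first $k+1$ terms have product $c_0$. The arithmetic–geometric mean inequality gives
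$$f(\hat x)-f(x^\star)\ge\log\frac{(k+1)(\mathrm e^{2s}+1)}{(2k+2)\mathrm e^s}=\log\cosh s\ge\frac{s^2}3,$$
where the last inequality uses $s\le1$. ∎

**Remark 3.1.** The computable bound on the divergence in [13, Section 5.3] is $\log\beta$, where $\beta:=\sum_\ell c_\ell/\min_\ell c_\ell$. Both functions in (a) have $\beta\le4k\mathrm e^{D/2}$. For $D\ge2\log(4k)$, the lower bound therefore holds under the stronger promise $\log\beta\le D$.

## 4 An Accelerated Quasi-Newton Method

We describe one *run* of the method. Write $D_0:=D_f(x_0,p^\star)$. The input consists of $x_0$, numbers $D,\tau>0$, and an integer $m$ such that
$$D\ge\max\{1,D_0\},\qquad1\le D\tau\le2^m,\qquad m\ge20.\tag{7}$$
Set
$$K:=(D\tau)^{1/3},\qquad\lambda:=D/K=K^2/\tau,\qquad\zeta:=2^{-7m}.$$
Note that $\tau\le2^m$ and $1/\lambda\le K\le2^{m/3}$. The run begins with $\lceil8K\rceil$ steps of the NAG method. By Proposition 2.1, they give a vector $\tilde p$ with
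$$\|\tilde p-p^\star\|\le\lambda/2.\tag{8}$$
The run then performs the following scheme, starting again from $x_0$.

### 4.1 A Multiscale Implicit Scheme

For $t\ge1$, let
$$\mathcal I_t:=\{t-2^j\mid j\ge0,\ 2^j\text{ divides }t\},\qquad\nu_t:=|\mathcal I_t| .$$
Put $z_0:=x_0$. Step $t$ produces $b_t\in[0,1]$, $x_t$, and $z_t$ satisfying
$$z_t=z_{t-1}-\tau b_t\nabla f(x_t),\qquad\Big\|\sum_{s\in\mathcal I_t}(x_s-x_t)+b_t(z_t-x_t)\Big\|\le(\nu_t+b_t)\zeta.\tag{9}$$
Let $B_t:=b_1+\dots+b_t$. The run stops as soon as $B_t\ge m^2$, so $B_t\le m^2+1$ throughout. For now we consider only indices $t<2^m$, for which $\nu_t\le m$. Lemma 4.4 will show that no others occur.

By (9), $x_t$ is within distance $\zeta$ of a convex combination of $z_t$ and earlier iterates. Induction gives
$$\operatorname{dist}(x_t,\operatorname{Conv}\{z_0,\dots,z_t\})\le t\zeta\le2^{-m}.\tag{10}$$
For the analysis, define
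$$u_t:=\nabla g(x_t),\qquad\hat z_t:=z_t+\tau B_tp^\star,\qquad\Gamma_t:=\sum_{s\in\mathcal I_t}\Delta(x_s,x_t)+\frac{\tau b_t^2}2\|u_t\|^2 .$$

**Lemma 4.1 (energy estimate).** *After any number $T<2^m$ of steps, every $w\in\mathbb R^n$ satisfies*
$$\frac{\|\hat z_T-w\|^2}{2\tau}+\sum_{t=1}^T\Big(\Gamma_t+\tau b_tB_t\langle u_t,p^\star\rangle+b_t\big(g(x_t)-g(w)\big)\Big)\le\frac{\|x_0-w\|^2}{2\tau}+mD_0+2^{-m}.\tag{11}$$
*In particular,*
$$\frac{\|\hat z_T-x_0\|^2}{2\tau}+\sum_{t=1}^T\Gamma_t+\tau\sum_{t=1}^Tb_tB_t\langle u_t,p^\star\rangle\le E:=2m^2D,\tag{12}$$
*and every term on the left of (12) is nonnegative.*

*Proof.* We take the inner product of $u_t$ with the vector inside the norm in (9). By (2), the result is at least $-(m+1)\zeta$. Its summands satisfy
$$\langle u_t,x_s-x_t\rangle=g(x_s)-g(x_t)-\Delta(x_s,x_t)$$
and, by convexity,
$$b_t\langle u_t,z_t-x_t\rangle\le b_t\langle u_t,\hat z_t-w\rangle-\tau b_tB_t\langle u_t,p^\star\rangle+b_t\big(g(w)-g(x_t)\big).$$
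Since $\hat z_t=\hat z_{t-1}-\tau b_tu_t$, we also have
$$b_t\langle u_t,\hat z_t-w\rangle=\frac{\|\hat z_{t-1}-w\|^2-\|\hat z_t-w\|^2}{2\tau}-\frac{\tau b_t^2}2\|u_t\|^2 .$$
Now sum over $t$. For each $j\in\{0,\dots,m-1\}$, the differences $g(x_{t-2^j})-g(x_t)$ over multiples $t$ of $2^j$ telescope to at most $D_0$. The errors total at most $2^m(m+1)\zeta\le2^{-m}$. This proves (11).

For (12), take $w=x_0$ and use $g(x_0)-g(x_t)\le D_0$ and $B_T\le m^2+1$. Nonnegativity follows from (2). ∎

Thus the Bregman divergences over *all* dyadic time intervals sum to at most $E$. This will pay for learning the Hessians.

### 4.2 Hessian Models on a Tree

For $s\ge1$, let its parent be $s^-:=\min\mathcal I_s$, obtained by clearing the lowest nonzero binary digit of $s$. Let the parent of $0$ be a root $-1$. The path from any $s<2^m$ to the root has at most $m+1$ edges.

When $x_s$ is created, it receives the constraint set
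$$\mathcal C_s:=\{Q\mid0\prec Q\preceq(1+\lambda)I\}.$$
During step $t$, the *models* $P_0,\dots,P_{t-1}$ are defined to minimize
$$\mathcal E(P):=\sum_{s=0}^{t-1}\delta(P_s,P_{s^-})^2\qquad\text{subject to }P_s\in\mathcal C_s,\quad P_{-1}=\lambda I.\tag{13}$$

The constraints are tightened by *probes*, each costing one query. To probe a nonzero direction during step $t$, rescale it to a vector $v$ of norm $1/4$ and compute
$$a:=\nabla f(x_{t-1}+v)-\nabla f(x_{t-1})+\lambda v,\qquad\sigma:=\langle a,v\rangle>0 .$$
The direction *passes* if $\langle v,P_{t-1}v\rangle$ is within a factor $6$ of $\sigma$. Otherwise the probe is a *mistake*. In that case we intersect $\mathcal C_{t-1}$ with
$$\{Q\succ0\mid\langle v,Qv\rangle\le2\sigma,\ \langle a,Q^{-1}a\rangle\le2\sigma\}\tag{14}$$
and recompute all the models from (13).

**Lemma 4.2.** *Problem (13) always has a unique minimizer. Moreover:*

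*(a) If $v$ passes, then $\langle v,P_{t-1}v\rangle$ and $\langle v,(H(x_{t-1})+\lambda I)v\rangle$ are within a factor $12$.*

*(b) The total number of mistakes in a run is $\mathcal O(m^3K)$.*

*Proof.* Write $A_s:=H(x_s)+\lambda I$. In a probe we have $a=\bar Av$, where $\bar A:=\int_0^1H(x_{t-1}+\eta v)\,\mathrm d\eta+\lambda I$. By Lemma 2.3(a), $\bar A$ is within a factor $2$ of $A_{t-1}$. Since $\sigma=\langle v,\bar Av\rangle=\langle a,\bar A^{-1}a\rangle$, this proves (a) and shows that $A_{t-1}$ belongs to (14).

Hence $(A_s)_s$ is always feasible for (13). The constraints are closed in the metric $\delta$ and the sublevel sets of $\mathcal E$ are compact, so a minimizer exists. By Lemma 2.3(b) and (12), applied to the completed steps, the minimum value is at most
$$\mathcal E(A)\le(4+16E)/\lambda\le33m^2K.\tag{15}$$

Let $P$ be a minimizer and $P'$ any feasible family. Put $\ell_s:=\delta(P_s,P'_s)$, so that $\ell_{-1}=0$. By (3), the family $(P_s\#P'_s)_s$ is feasible. Proposition 2.2 then gives
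$$\mathcal E(P)\le\tfrac12\mathcal E(P)+\tfrac12\mathcal E(P')-\tfrac14\sum_{s=0}^{t-1}(\ell_s-\ell_{s^-})^2 .$$
The Cauchy–Schwarz inequality along the path from $s$ to the root yields
$$\mathcal E(P')-\mathcal E(P)\ge\frac{\ell_s^2}{2(m+1)}\qquad(0\le s<t).\tag{16}$$
In particular, the minimizer is unique.

Consider a mistake, with models $P$ before it and $P'$ after it. Either $\langle v,P_{t-1}v\rangle>6\sigma$, or
$$\langle a,P_{t-1}^{-1}a\rangle\ge\frac{\sigma^2}{\langle v,P_{t-1}v\rangle}>6\sigma .$$
In both cases, (14) shows that $P_{t-1}$ and $P'_{t-1}$ are not within a factor $3$. Thus $\ell_{t-1}>\log3>1$. The family $P'$ is feasible for the old constraints, so by (16) the minimum value increases by at least $1/(2(m+1))$. Adding a vertex cannot decrease the minimum value. Comparing with (15) proves (b). ∎

### 4.3 Solving the Implicit Equation

During step $t$, we need to approximate the zero $x^+$ of
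$$r(x):=\nabla f(x)+\mu(x-y)$$
for given $y\in\mathbb R^n$ and $\mu\ge\lambda$. Set $\kappa:=24\mathrm e^8$ and $J:=\lceil16\kappa^2m\rceil$. The procedure $\mathrm{Solve}(y,\mu)$ is as follows.

1. Put $M:=P_{t-1}+\mu I$ and $\xi_0:=y-\tilde p/\mu$. Let $\mathcal K$ be the closed Euclidean unit ball around $\xi_0$, and let $\Pi$ be the projection onto $\mathcal K$ in the norm $\|\cdot\|_M$.
2. For $i=0,\dots,J$, compute
$$\xi_{i+1}:=\Pi\big(\xi_i-\kappa^{-1}M^{-1}r(\xi_i)\big),\qquad d_i:=\xi_{i+1}-\xi_i,\qquad h_i:=M^{-1}\big(r(\xi_{i+1})-r(\xi_i)\big).$$
Probe each of $d_i,h_i$ that is nonzero. After a mistake, return to item 1 with the new models.
3. Return $\xi:=\xi_{J+1}$. Report *success* if $\|r(\xi)\|\le\mu\zeta$, and *failure* otherwise.

Each call costs $\mathcal O(m)$ queries, plus $\mathcal O(m)$ for each mistake. Since $r$ is $\mu$-strongly monotone, success implies $\|\xi-x^+\|\le\zeta$.

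**Lemma 4.3.** *If $\Delta(x_{t-1},x^+)\le\mu$ and $\|\nabla g(x^+)\|\le\mu/2$, then $\mathrm{Solve}(y,\mu)$ reports success.*

*Proof.* By Lemma 4.2(b), there is a final attempt with no mistake. We analyze this attempt. Since $x^+=y-\nabla f(x^+)/\mu$, (8) gives $x^+\in\mathcal K$.

For $x\in\mathcal K$, Lemma 2.3(a) shows that $H(x)+\mu I$ is within a factor $\mathrm e^4$ of $H(x^+)+\mu I$. By Lemma 2.3(b), the latter is within a factor $\mathrm e^4$ of $H(x_{t-1})+\mu I$. For a direction $v$ that passes, Lemma 4.2(a) and $\mu\ge\lambda$ show that $\|v\|_M^2$ is within a factor $24$ of $\langle v,(H(x_{t-1})+\mu I)v\rangle$.

Put $\bar H_i:=\int_0^1H(\xi_i+\eta d_i)\,\mathrm d\eta+\mu I$. Then $Mh_i=\bar H_id_i$, and the comparisons above give
$$\langle d_i,\bar H_id_i\rangle\ge\kappa^{-1}\|d_i\|_M^2,\qquad\langle h_i,\bar H_ih_i\rangle\le\kappa\|h_i\|_M^2 .$$
Applying the Cauchy–Schwarz inequality to $\|h_i\|_M^2=\langle h_i,\bar H_id_i\rangle$ yields $\|h_i\|_M^2\le\kappa\langle d_i,\bar H_id_i\rangle$. Since $\Pi$ is nonexpansive in $\|\cdot\|_M$, we obtain, for $i<J$,
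$$\|d_{i+1}\|_M^2\le\|d_i-\kappa^{-1}h_i\|_M^2\le\|d_i\|_M^2-\kappa^{-1}\langle d_i,\bar H_id_i\rangle\le(1-\kappa^{-2})\|d_i\|_M^2 .$$

Let $\chi:=2+1/\lambda\le2^m$. Then $\mu I\preceq M\preceq\chi\mu I$, and $r$ is $\chi\mu$-Lipschitz. As $\|d_0\|\le1$, we get $\|d_J\|\le\sqrt\chi\,\mathrm e^{-8m}$. The optimality condition of the last projection, tested at $x^+\in\mathcal K$, is $\langle r(\xi_J)+\kappa Md_J,x^+-\xi\rangle\ge0$. Therefore,
$$\mu\|\xi-x^+\|^2\le\langle r(\xi),\xi-x^+\rangle\le\langle r(\xi)-r(\xi_J)-\kappa Md_J,\xi-x^+\rangle ,$$
and so $\|\xi-x^+\|\le(1+\kappa)\chi\|d_J\|$. Using $1+\kappa\le2^m$, we conclude that
$$\|r(\xi)\|\le(1+\kappa)\chi^{5/2}\mathrm e^{-8m}\mu\le\mu\zeta .\qquad∎$$

### 4.4 Choice of Step Sizes

For $b\in[0,1]$, let $X(b)$ be the unique solution of
$$(\nu_t+b)X+\tau b^2\nabla f(X)=\sum_{s\in\mathcal I_t}x_s+bz_{t-1}.\tag{17}$$
For $0<b\le1/K$, this is the equation $r(X)=0$ with
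$$y(b):=\frac{\sum_{s\in\mathcal I_t}x_s+bz_{t-1}}{\nu_t+b},\qquad\mu(b):=\frac{\nu_t+b}{\tau b^2}\ge\frac1{\tau b^2}\ge\lambda .$$
The vector inside the norm in (9) equals $-\tau b^2r(x_t)$. Hence a successful call to $\mathrm{Solve}(y(b),\mu(b))$ gives a valid step. We regard $b=0$ as successful, with the explicit solution $X(0)$.

Step $t$ first tries $b=1/K$ and accepts it on success. Otherwise it bisects $[0,1/K]$, keeping a successful left endpoint and a failed right endpoint, until the length is at most $\zeta$. It accepts the left endpoint and its returned point as $(b_t,x_t)$. This takes at most $7m+1$ calls. Success need not be monotone in $b$.

**Lemma 4.4.** *The run stops after fewer than $4m^2K$ steps and uses $\mathcal O(m^4K)$ gradient queries.*

*Proof.* We claim that every step satisfies
$$b_t>0,\qquad b_t^{-2}\le K^2+9\tau\Gamma_t.\tag{18}$$
This is clear if $b_t=1/K$. Otherwise, let $b'$ be the last failed endpoint and define
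$$\phi(b,x):=\tau b^2\Delta(x_{t-1},x)+\tfrac12\tau^2b^4\|\nabla g(x)\|^2 .$$
Lemma 4.3 and $\mu(b')\ge1/(\tau b'^2)$ imply $\phi(b',X(b'))>1/8$.

We transfer this bound to the accepted point. Put $\Lambda:=2^{2m}$. We have $\|z_s-x_0\|\le\tau B_s$ and $\|X(b)-y(b)\|\le\tau$. Together with (10), this shows that the ball of radius $\Lambda$ around $x_0$ contains $x_0,\dots,x_t$, $z_{t-1}$, and all $X(b)$. Differentiating (17) gives
$$\big((\nu_t+b)I+\tau b^2H(X)\big)X'(b)=z_{t-1}-X-2\tau b\nabla f(X).$$
Thus $\|X'(b)\|\le3\Lambda$, and so $\|x_t-X(b')\|\le4\Lambda\zeta$.

On this ball, $\Delta(x_{t-1},x)\le4\Lambda$, and its gradient $H(x)(x-x_{t-1})$ has norm at most $2\Lambda$. Since $\tau\le\Lambda$, it follows that $|\partial_b\phi|\le10\Lambda^2$ and $\|\nabla_x\phi\|\le3\Lambda^2$. As $t-1\in\mathcal I_t$, we obtain
$$\tau b_t^2\Gamma_t\ge\phi(b_t,x_t)\ge\tfrac18-22\Lambda^3\zeta\ge\tfrac19 ,$$
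which proves (18).

After $T<2^m$ steps, Hölder's inequality, (18), and (12) give
$$T^3\le B_T^2\sum_{t=1}^Tb_t^{-2}\le2m^4\big(TK^2+18m^2K^3\big).$$
This is false for $T\ge4m^2K$. Since $\lceil4m^2K\rceil<2^m$ by (7), the run stops before reaching that index.

There are $\mathcal O(m^3K)$ calls and, by Lemma 4.2, $\mathcal O(m^3K)$ mistakes. Each costs $\mathcal O(m)$ queries, and the initialization costs $\mathcal O(K)$. ∎

### 4.5 Proofs

Throughout, $T$ denotes the last step of a run, so that $m^2\le B_T\le m^2+1$.

#### 4.5.1 Proof of Theorem 1.2(a)

Perform one run with $\tau:=D/\varepsilon$ and $m:=20+\lceil\log_2(D^2/\varepsilon)\rceil$. Output
$$p:=\frac1W\sum_{t=1}^Tb_tB_t\nabla f(x_t),\qquad W:=\sum_{t=1}^Tb_tB_t\ge\frac{B_T^2}2 .$$
This is a convex combination of gradients, so $p\in\operatorname{dom}f^\ast$.

Let $U_t:=\sum_{s\le t}b_su_s=(x_0-\hat z_t)/\tau$. By (12), $\|U_t\|^2\le2E/\tau$ for all $t\le T$. Exchanging the order of summation gives
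$$W(p-p^\star)=\sum_{t=1}^Tb_t(U_T-U_{t-1}),$$
and hence $\|p-p^\star\|^2\le32E/(\tau B_T^2)$. The last sum in (12) gives $2\langle p-p^\star,p^\star\rangle\le4E/(\tau B_T^2)$. Adding the two bounds,
$$\|p\|^2-\|p^\star\|^2\le\frac{36E}{\tau m^4}=\frac{72\varepsilon}{m^2}\le\varepsilon .$$
The query bound is Lemma 4.4 with $K=(D^2/\varepsilon)^{1/3}$. ∎

#### 4.5.2 Proof of Theorem 1.2(b)

Let $\mathcal W:=\{w\mid g(w)\le\inf g+\varepsilon\}$. This set is closed and convex, and $\mathcal W-sp^\star\subseteq\mathcal W$ for $s\ge0$ by (2). Set $m:=20+\lceil\log_2(R^2/\varepsilon)\rceil$ and
$$G_i:=2^{1-i}R,\qquad R_0:=R,\qquad R_{i+1}:=R_i\Big(1+\frac3m+\frac{4\varepsilon}{G_i}\Big).$$
Let $i_\ast\le m$ be the first index with $G_{i_\ast}\le8\varepsilon$. Since $\sum_{i<i_\ast}\varepsilon/G_i\le1/4$, we have $R_i\le\mathrm e^4R$ for $i\le i_\ast$.

We construct points $\bar x_0,\dots,\bar x_{i_\ast}$ satisfying
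$$g(\bar x_i)-\inf g\le G_i,\qquad\operatorname{dist}(\bar x_i,\mathcal W)\le R_i.\tag{19}$$
The point $\bar x_0:=x_0$ qualifies, because $g$ is $1$-Lipschitz. For $i<i_\ast$, perform a run from $\bar x_i$ with
$$\tau:=\frac{2R_i^2}{m^2G_i},\qquad D:=\max\{1,G_i,1/\tau\},$$
and set $\bar x_{i+1}:=B_T^{-1}\sum_tb_tx_t$. Here $1\le D\tau\le15R^2/\varepsilon\le2^m$, so (7) holds.

Let $w$ be the point of $\mathcal W$ nearest to $\bar x_i$. By (11) and Jensen's inequality,
$$g(\bar x_{i+1})-\inf g\le\varepsilon+\frac{G_i}4+\frac{G_i}m+2^{-m}\le\frac{G_i}2,$$
where we used $\varepsilon<G_i/8$, $m\ge20$, and $2^{-m}\le\varepsilon/2$. Since $g(x_t)-g(w)\ge-\varepsilon$, (11) also gives, for every $t\le T$,
$$\|\hat z_t-w\|^2\le R_i^2+2\tau(mG_i+2m^2\varepsilon)=R_i^2\Big(1+\frac4m+\frac{8\varepsilon}{G_i}\Big).$$
Now $\hat z_t-w=z_t-(w-\tau B_tp^\star)$, and $w-\tau B_tp^\star\in\mathcal W$. Thus $\operatorname{dist}(z_t,\mathcal W)\le R_i(1+2/m+4\varepsilon/G_i)$. By (10) and the convexity of the distance function, $\operatorname{dist}(\bar x_{i+1},\mathcal W)\le R_{i+1}$. This proves (19).

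Output $\bar x_{i_\ast}$. There are at most $m$ runs, each using $\mathcal O(m^4(R^2/\varepsilon)^{1/3})$ queries. ∎

#### 4.5.3 Proof of Corollary 1.3

The class $\mathcal G(\mathbb R^n)$ is invariant under translations, so we may take $x_0=0$. Linear functions show that both tasks need at least one query. If $1\le k<Q/64$, Theorem 1.1(a) gives indistinguishable instances, one with $p^\star=0$ and one with $\|p^\star\|>2\gamma$. Neither task can be solved correctly on both.

For the upper bound, an estimate within distance $\gamma/3$ solves both tasks. If $D\le\gamma^{-2}$, apply Theorem 1.2(a) with $\varepsilon=\gamma^2/9$.

If $D>\gamma^{-2}$, we use the classical perceptron argument. Put $s_0:=0$ and $s_t:=s_{t-1}+\nabla f(-Ds_{t-1})$, and write $u_t:=\nabla g(-Ds_{t-1})$. Convexity gives
$$D\langle u_t,s_{t-1}\rangle\le g(0)-g(-Ds_{t-1})\le D .$$
By (2), $\langle u_t,s_{t-1}-(t-1)p^\star\rangle\le1$ and $\|u_t\|\le1$. Hence $\|s_t-tp^\star\|^2$ grows by at most $3$ per step, and $\|s_k/k-p^\star\|^2\le3/k$. It suffices to take $k=\lceil27/\gamma^2\rceil$. ∎

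**Remark 4.1.** Theorem 1.2 also holds for finite convex combinations $\sum_i\alpha_if_i$ of functions in $\mathcal G(\mathbb R^n)$. The domain of the conjugate is again a polytope in the unit ball, and Lemma 2.3(a) is preserved by summation. Stacking the matrices $\sqrt{\alpha_i}S_i(x)$ preserves $\|S\|_F\le1$ and (4), which gives Lemma 2.3(b). The proof uses no other property of (1). In particular, it covers the average logistic loss on data of norm at most one.

## 5 Concluding Remarks

For geometric programming, the exponent in the primal and dual rates of [13] can be raised from two to three, up to logarithms, without changing the oracle. No deterministic method can raise it further uniformly in the dimension. In particular, a dual bound $\mathcal O(k^{-4})$ with a constant depending only on the smoothness and the initial divergence is impossible. Our hard instances depend on $k$, so this does not conflict with the faster convergence observed on fixed instances in [13].

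Three questions remain. First, we do not know whether any logarithmic factor is necessary. Second, the lower bounds do not cover randomized methods. Third, our method needs $D$ or $R$ as input, has large absolute constants, and solves the geodesically convex problem (13) after every mistake. We claim no improvement in running time, and it would be useful to know whether inexpensive low-rank updates can achieve the same query bound.
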